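# When Should a Team Synchronize? The Optimality–Complexity Tradeoff for Collectively Observable Teams with Given Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

A team that executes given plans must still decide when to pay for communication. The known ways of deciding either search a doubly exponential policy space or offer no general guarantee of quality. We determine, up to a factor of about two, how much optimality must be given up to escape this complexity. Our setting is a finite-horizon, collectively observable COM-MTDP, given by explicit tables, with a library of finite-state plans. Any of $n$ agents may call a synchronization at a fixed price. This reveals the state, and the team may then change plans or resume. Transitions and observations may be arbitrarily correlated.

For fixed $n$ and $\alpha>2n-1$, a randomized quasi-polynomial-time algorithm finds a policy that does as well, up to an additive $\varepsilon$, as the optimal policy would if synchronization were $\alpha$ times more expensive. In particular, it approximates the least combined cost of communication and miscoordination within factor $\alpha$, plus $\varepsilon$. For $n\ge3$ and $\alpha<n-1$, the corresponding decision problem is NEXP-complete.

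## 1. Introduction

Agents that act on private observations gradually fall out of step, and communication restores their coordination at a price. Pynadath and Tambe (2002) introduced the communicative multiagent team decision problem (COM-MTDP) to weigh the quality of a coordination strategy against the computation it needs. In collectively observable domains, they found optimal teamwork to be P-complete under free communication and NEXP-complete in general. They then considered the practical case in which experts supply the plans and only communication remains to be chosen. For that case they compared the strategy of Jennings (1995), STEAM (Tambe, 1997), a locally optimal rule, and exhaustive search.

That comparison leaves two questions open. Can any method far cheaper than exhaustive search guarantee performance near the global optimum in every domain? If so, how near can it come before the full complexity returns?

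We answer both questions for teams that communicate by synchronizing. Let $n$ be the number of agents that can call a synchronization.

First, we give a domain-independent algorithm that loses a factor of only $(2n-1)(1+\delta)$ in the price of communication, plus an additive $\varepsilon$. The factor does not depend on the horizon, the state space, or the cost of miscoordination. The benchmark is the best history-dependent policy for the given plans. Such a policy may synchronize repeatedly, draw conclusions from silence, and leave calls to better-informed teammates. The running time is quasi-polynomial for fixed $n$ and $\delta$.

Second, we show that every factor below $n-1$ is NEXP-hard when $n\ge3$, and that some factor above 1 is NEXP-hard when $n=2$. Supplying the plans therefore does not reduce the worst-case complexity of teamwork, but also accepting a factor linear in $n$ does. The exponent in our running time is large, so we offer the algorithm as a complexity result rather than as a practical tool.

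Section 2 defines the model and discusses related work. Sections 3 and 4 prove the upper and lower bounds. Section 5 shows that the earlier strategies have no bounded factor. Section 6 summarizes the results, and Section 7 lists open problems.

## 2. The Synchronization Model

### 2.1 Plans and Configurations

Consider a collectively observable COM-MTDP with horizon $T$ and a known initial state. Each agent's plan library is a deterministic finite-state controller driven by its own observations. A *configuration* consists of the time, the world state, and the nodes of all controllers. We use only the following induced data:

- disjoint finite sets $X_0,\dots,X_T$ of configurations, with a start $x_0\in X_0$;
- for $x\in X_t$ with $t<T$, a reward $r(x)\in[0,1]$ and a distribution $P(x',o_1,\dots,o_n\mid x)$ over the next configuration and the observations of $n$ agents, the *callers*;
- for $x\in X_t$, a set $\Gamma(x)\subseteq X_t$ of configurations that the team can reach by changing plans.

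We assume $x\in\Gamma(x)$, so the team can always resume its current plans. All tables are explicit and rational. We make no independence assumptions, and the plans may influence the world. The team may include further agents who answer calls but cannot initiate them.

### 2.2 Synchronization

At each time $t=1,\dots,T-1$, every caller receives its observation and decides whether to call. If anyone calls, the team pays a price $c$, once, and pools its observations. By collective observability, the current configuration $x$ and the whole past become common knowledge. The team then moves to a configuration of its choice in $\Gamma(x)$. With or without a call, it next collects the reward and makes a transition.

A *policy* $\pi$ specifies the calls and the plan changes as functions of the information available. Its value $V_c(\pi)$ is its expected total reward minus $c$ times its expected number of synchronizations. We write $V_c^*$ for the maximum, which a deterministic policy attains.

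### 2.3 Measuring Suboptimality

We say that $\pi$ *achieves factor $\alpha\ge1$ with error $\varepsilon$* if
$$V_c(\pi)\ge V^*_{\alpha c}-\varepsilon .$$

This also gives an ordinary approximation ratio. The *coordination cost* $\mathrm{cc}(\pi)=V_0^*-V_c(\pi)$ is the sum of the reward lost to miscoordination and the amount spent on communication. If $\pi^*$ is optimal at price $c$, multiplying the price by $\alpha$ multiplies only the second of these nonnegative terms. Hence a policy that achieves factor $\alpha$ satisfies
$$\mathrm{cc}(\pi)\le\alpha\,\mathrm{cc}(\pi^*)+\varepsilon .$$

The decision version, $\mathrm{GAP}(\alpha)$, asks us to distinguish $V^*_{\alpha c}\ge v+\varepsilon$ from $V^*_c\le v$. Its input is the problem, $c$, $v$, and $1/\varepsilon$ in unary.

### 2.4 Related Work

**Synchronizing teams.** The closest model is that of Goldman and Zilberstein (2008), which builds on Xuan, Lesser, and Zilberstein (2001). It has the same kind of call, but it concentrates on independent transitions and observations, and it uses a greedy policy when the plans are given. Becker, Carlin, Lesser, and Zilberstein (2009) analyze how myopic policies fail. To our knowledge, no factor independent of the domain was known for correlated agents, short of exponential computation.

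**Other guarantees and barriers.** Approximate planning is NEXP-hard when the domain-level actions must also be chosen (Rabinovich, Goldman, & Rosenschein, 2003). Liu, You, and Zhang (2026) obtain guarantees for communication under quasi-classical information structures. Bedaywi, Emmons, Haghtalab, and Russell (2026) also trade extra communication for tractability. They treat a single decision in time polynomial in the number of private observations, whereas our agents have exponentially many private histories.

**Techniques.** Our algorithm uses multiplicative weights (Arora, Hazan, & Kale, 2012) and threshold rounding as in set cover (Hochbaum, 1982). It evaluates an exponentially large iterate on demand by nested simulation, as Cetin, Chen, and Goldberg (2025) and Zhang and Jaillet (2025) do for centralized stochastic programs. It fixes its random seeds in the manner of Ng and Jordan (2000). The new difficulty is that team stopping is neither convex nor monotone, since an early call can help or be wasted. Lemmas 2 and 3 overcome this. Our lower bound combines standard proof-checking tools with the construction of Dinur, Guruswami, Khot, and Regev (2005).

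## 3. A Near-Optimal Synchronization Policy

**Theorem 1** *Let $\delta,\varepsilon\in(0,1]$, and let $N$ be the input length plus $1/\delta+1/\varepsilon$. There is a randomized algorithm that, given a problem as in Section 2, runs in time*
$$N^{O((n/\delta)^4\log^4N)}$$
*and, with probability at least $2/3$, outputs a deterministic policy achieving factor $(2n-1)(1+\delta)$ with error $\varepsilon$. Each agent can compute each of its decisions within the same time bound.*

After rescaling $\delta$, it suffices to compete with the price
$$\gamma=(2n-1)(1+8\delta)c,$$
where $1/\delta\ge8$ is an integer. If $c\le\varepsilon/T$, we synchronize at every step and solve the resulting MDP. If $c\ge T$, silence is optimal at both prices. So assume $\varepsilon/T<c<T$.

The algorithm maintains a table of achievable values and tries to improve it using a small family of calling rules. We show that if none of these rules beats the table by much more than $c$, then no rule at all beats it by $\gamma$.

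### 3.1 Rules and Value Tables

A *root* is a configuration $x\in X_u$ with $u<T$. Run the process from $x_u=x$ to time $T$ without synchronizing. Let $\mathcal F_t$ be generated by the configurations and observations up to time $t$. Let $\mathcal F^i_t$ be generated by caller $i$'s observations at times $u+1,\dots,t$.

A *rule* at $x$ is a time $\tau=\min_i\tau_i$, where $\tau_i\in\{u+1,\dots,T\}$ is a stopping time for $\mathcal F^i$. The value $T$ means that there is no call. We write $\wedge$ for the minimum.

A *table* assigns a number $W(x)$ to each root. Put $U(x)=\max_{x'\in\Gamma(x)}W(x')$, with $U=0$ on $X_T$, and define
$$Z_t=\sum_{k=u}^{t-1}r(x_k)+U(x_t)\qquad(u<t\le T).$$
The *gain* of $\tau$ is $E Z_\tau-W(x)$.

Given a history up to time $t$ on which $\tau>t$, we can fix that history in every $\tau_i$. The result is a rule at $x_t$, which we call a *continuation* of $\tau$. Since $U(x_t)\ge W(x_t)$,
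$$E[Z_\tau\mid\mathcal F_t]-Z_t\ \le\ \text{gain of the continuation}.\tag{1}$$

**Lemma 1** *(a) Suppose each root has a designated rule of gain at least $c$. Consider the policy that follows these rules and, at each synchronization, moves to a configuration attaining $U$. Its value at price $c$ from any root $x$ is at least $W(x)$.*

*(b) If every rule at every root has gain at most $\gamma$, then $V^*_\gamma\le W(x_0)+\gamma$.*

**Proof:** Both parts follow by backward induction. In (a), the value from $x$ is at least $EZ_\tau-c\ge W(x)$. For (b), we show that every deterministic policy has value at most $W(x)+\gamma$ from a commonly known root $x$. Its next call defines a rule $\tau$, so its value is at most
$$E\Big[\sum_{k=u}^{\tau-1}r(x_k)+\mathbf 1_{\tau<T}\big(-\gamma+U(x_\tau)+\gamma\big)\Big]=EZ_\tau\le W(x)+\gamma.\qquad\square$$

### 3.2 The Algorithm

We use the parameters
$$c'=(1+\delta)c,\qquad b=\frac{1-\delta}{n},\qquad \xi=\frac{\delta c}{15nT},\qquad J=\Big\lceil\log_2\frac{14T}{c}\Big\rceil,$$
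$$K=\frac{nJ}{\delta},\qquad \mu=\frac{\delta}{4K},\qquad \eta=\frac{\mu}{2n},\qquad R=1+\Big\lceil\frac{4n^2(1+\ln 2T)}{\mu^2}\Big\rceil.$$

An *estimate* of an expectation has error at most $\xi$. An estimate of a conditional expectation given $\mathcal F^i_t$ is an $\mathcal F^i_t$-measurable function with that accuracy on every possible history. Section 3.4 constructs these estimates.

Initially $W\equiv-c$, and the designated rule at each root is $\tau=T$. The hypothesis of Lemma 1(a) holds now and will hold throughout. Thus $-c\le W(x)\le T-u$ for $x\in X_u$, and $|Z_t|\le T$.

For a rule $\tau$ at $x$, define
$$D(\tau)=W(x)+c'-EZ_\tau,\qquad \ell^\tau_t=\mathbf 1_{t<\tau}\,(Z_t-Z_\tau+c'),$$
$$H^\tau_t=E[\ell^\tau_t\mid\mathcal F_t],\qquad L^{\tau,i}_t=E[\ell^\tau_t\mid\mathcal F^i_t],\qquad e^\tau=\max_t\,\max(0,-H^\tau_t).$$
Apart from the shift by $c'$, the quantity $L^{\tau,i}_t$ is caller $i$'s expected benefit from calling before $\tau$. For every $\mathcal F$-stopping time $\sigma$,
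$$EH^\tau_\sigma=E\ell^\tau_\sigma=EZ_{\sigma\wedge\tau}-EZ_\tau+c'\Pr(\sigma<\tau).\tag{2}$$
If $\sigma$ is a stopping time for $\mathcal F^i$, this also equals $EL^{\tau,i}_\sigma$.

**Audits.** To *audit* $\tau$, estimate its gain. Also sample polynomially many paths, and estimate the gain of every continuation of $\tau$ along them. If some estimate exceeds $c+\delta c/2$, the audit *fails*. In that case, designate the corresponding rule at its root and raise $W$ there by $\delta c/4$. That rule still has gain at least $c$, and the gains of the other designated rules do not decrease.

If the audit passes, the gain of $\tau$ is at most $c'$. Moreover, with high probability, the paths that have a continuation of gain above $c'$ have total probability at most $\xi/(2T)$. On all other paths $e^\tau=0$ by (1), and $e^\tau\le2T$ always. Hence a passed audit gives
$$D(\tau)\ge0,\qquad Ee^\tau\le\xi.\tag{3}$$

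**Sweeps.** A *sweep* visits every root and performs $R$ rounds there. A failed audit starts a new sweep, and the algorithm stops when a sweep is completed.

At a root in $X_u$, caller $i$ has $\mathcal F^i_t$-measurable weights $y^i_t$ for $u<t<T$. They equal $1/T$ at the start of each visit. Let $Y^i_t=\sum_{u<k\le t}y^i_k$. Let $q_i(\theta)$ be the first $t<T$ with $Y^i_t\ge\theta$, or $T$ if there is none. A round has four steps.

1. Let $\tau^0=\min_iq_i(b)$.

2. For $k=0,1,\dots$, audit $\tau^k$ and compute an estimate $S_k$ of $D(\tau^k)+2c$.
   - If $k\ge1$ and $S_k\ge S_{k-1}/2$, put $\tau=\tau^k$ and $S=S_k$, and go to Step 3.
   - Otherwise let $\kappa_i$ be the first $t<T$ at which the estimate of $L^{\tau^k,i}_t$ exceeds $KS_k$, or $T$ if there is none. Audit each $\kappa_i\wedge\tau^k$, and put $\tau^{k+1}=\tau^k\wedge\min_i\kappa_i$.

3. With $m=\lceil2T^2/\xi\rceil$, audit $q_i(\theta)\wedge\tau$ for every $i$ and every $\theta\in\{b/m,2b/m,\dots,b\}$.

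4. On each path, let $j$ be the least caller with $q_j(b)=\tau$, or $j=1$ if there is none. Define the charge
$$p^i_t=\mathbf 1_{j=i}\,\big(\gamma\,\mathbf 1_{t\le\tau<T}+c'\,\mathbf 1_{t<\tau}\big).$$
Estimate $L^{\tau,i}_t$, using its exact value 0 wherever $Y^i_t\ge b$. Estimate $E[p^i_t\mid\mathcal F^i_t]$. Clip both estimates to $[0,B]$, where $B=4KS$. Let $g^i_t\in[-1,1]$ be the first minus the second, divided by $B$. Multiply $y^i_t$ by $1+\eta g^i_t$.

A weight can grow only while it is below $b$, so $y^i_t\le2$ always. We set $g^i_T=0$.

### 3.3 Analysis of the Final Sweep

In the final sweep the table is fixed and every audit passes. We first show that Step 2 rarely changes the rule and makes the clipping harmless.

**Lemma 2** *Step 2 ends with $k\le J$, and $\Pr(\tau<\tau^0)\le\delta$. There is a random variable $e\ge0$ with $Ee\le2\xi$ such that, for all $i$ and $t$,*
$$\big|Bg^i_t-E[\ell^\tau_t-p^i_t\mid\mathcal F^i_t]\big|\le2\xi+E[e\mid\mathcal F^i_t].\tag{4}$$

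**Proof:** Each $S_k$ lies in $[c,7T]$, and the sequence more than halves at each step before the loop ends. So the loop ends with $k\le J$.

By (2) and the audit of $\kappa_i\wedge\tau^k$,
$$(KS_k-\xi)\Pr(\kappa_i<T)\le EL^{\tau^k,i}_{\kappa_i}\le D(\tau^k)+c'\le S_k-\xi.$$
Hence $\Pr(\kappa_i<T)\le1/K$. A union bound gives $\Pr(\tau<\tau^0)\le nJ/K=\delta$.

Now let $k$ be the final index, and put $\rho=\tau^{k-1}\ge\tau$. We claim that
$$H^\tau_t\le H^\rho_t+c'+E[e^\rho\mid\mathcal F_t].$$
On $\{t\ge\tau\}$ the left side is 0 and the right side is nonnegative. On $\{t<\tau\}$,
$$H^\tau_t-H^\rho_t=E[Z_\rho-Z_\tau\mid\mathcal F_t]=E[c'\mathbf 1_{\tau<\rho}-H^\rho_\tau\mid\mathcal F_t],$$
which proves the claim.

If the estimate of $L^{\rho,i}_t$ exceeds $KS_{k-1}$, then $\tau\le t$ and $L^{\tau,i}_t=0$. Otherwise $L^{\rho,i}_t\le2KS+\xi$. Since $2KS+\xi+c'\le B$, in both cases we get
$$-E[e^\tau\mid\mathcal F^i_t]\ \le\ L^{\tau,i}_t\ \le\ B+E[e^\rho\mid\mathcal F^i_t].$$
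Also $0\le p^i_t\le\gamma+c'\le4nc\le B$. Clipping is 1-Lipschitz, so (4) holds with $e=e^\rho+e^\tau$. $\square$

The next lemma is the central step. If some rule had gain $\gamma$, every round would move the weights toward the best such rule.

**Lemma 3** *Let $\Delta$ be the largest gain of any rule at any root, attained by $\sigma=\min_i\sigma_i$ at $x$. If $\Delta\ge\gamma$, then in every round at $x$, with $y$ denoting the weights before the update,*
$$\sum_iEg^i_{\sigma_i}-\sum_{i,t}E[y^i_tg^i_t]\ \ge\ \mu.$$

**Proof:** We drop the superscript $\tau$, and write $D=D(\tau)$ and $a=\Pr(\tau=T)$.

*The rule $\sigma$.* Every continuation of $\sigma$ has gain at most $\Delta$. By (1), $EZ_\sigma\le EZ_{\sigma\wedge\tau}+\Delta\Pr(\tau<\sigma)$. Since $EZ_\sigma=W(x)+\Delta$ and $\Delta\ge\gamma$,
$$\gamma\Pr(\sigma\le\tau)\le EZ_{\sigma\wedge\tau}-W(x).$$
By (2), this is equivalent to
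$$\gamma\Pr(\sigma\le\tau)+c'\Pr(\sigma<\tau)\le EH_\sigma+c'-D.$$
On every path, $H_\sigma\le\sum_iH_{\sigma_i}+ne^\tau$. Because $\sigma\le\sigma_j$ and $\sigma\le T$, we also have
$$\gamma\mathbf 1_{\sigma\le\tau}+c'\mathbf 1_{\sigma<\tau}\ \ge\ \gamma\mathbf 1_{\tau=T}+\sum_ip^i_{\sigma_i}.$$
Combining these facts with (3) gives
$$\sum_iE[\ell_{\sigma_i}-p^i_{\sigma_i}]\ \ge\ D-c'+\gamma a-n\xi.\tag{5}$$

*The weights.* For $t<\tau$ we have $Y^i_t<b$, and $q_i(\theta)=t$ exactly when $\theta\in(Y^i_{t-1},Y^i_t]$. Therefore
$$\sum_{t<\tau}y^i_t(Z_t-Z_\tau)=\int_0^b\big(Z_{q_i(\theta)\wedge\tau}-Z_\tau\big)\,d\theta.$$
The integrand has at most $T$ jumps and a range of length at most $2T$. Rounding $\theta$ up to the grid of Step 3 thus changes the integral by at most $\xi$. By the audits in that step, the expectation of the integral is at most $bD+\xi$.

The remaining terms of $\sum_{i,t}y^i_t(\ell_t-p^i_t)$ add up to
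$$c'\sum_{i\ne j}Y^i_{\tau-1}-\gamma Y^j_\tau\mathbf 1_{\tau<T}\ \le\ (n-1)bc'-\gamma b\,\mathbf 1_{\tau=\tau^0<T}.$$
By Lemma 2, the last event has probability at least $1-\delta-a$. Thus
$$\sum_{i,t}E[y^i_t(\ell_t-p^i_t)]\ \le\ nbD+(n-1)bc'-\gamma b(1-\delta-a)+n\xi.\tag{6}$$

*The difference.* Subtract (6) from (5) and discard the term $\gamma(1-b)a\ge0$. By (4) and $y^i_t\le2$, passing to $Bg$ costs at most $4n\xi$ in (5) and $8nT\xi$ in (6). So $B$ times the quantity in the lemma is at least
$$\delta D+\gamma b(1-\delta)-c'\big(1+(n-1)b\big)-14nT\xi.$$
The two middle terms sum to at least
$$\frac{2n-1}{n}\,c\,\big[(1+8\delta)(1-\delta)^2-(1+\delta)\big]\ \ge\ 3\delta c.$$
The whole expression is therefore at least $\delta(D+2c+\xi)\ge\delta S=\mu B$. $\square$

**Lemma 4** *When the algorithm stops, every rule at every root has gain less than $\gamma$.*

**Proof:** Suppose not, and sum Lemma 3 over the $R$ rounds at $x$.

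Each weight starts at $1/T$ and never exceeds 2. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, the values $g^i_{\sigma_i}$ sum over the rounds to at most $\ln(2T)/\eta+\eta R$ on every path.

The total weight $\sum_{i,t}Ey^i_t$ starts at no more than $n$ and stays nonnegative. Each round changes it by $\eta\sum_{i,t}E[y^i_tg^i_t]$. So the second terms in Lemma 3 sum to at least $-n/\eta$. Altogether,
$$R\mu\le\frac{n(1+\ln2T)}{\eta}+n\eta R=\frac{2n^2(1+\ln2T)}{\mu}+\frac{R\mu}{2},$$
which contradicts the choice of $R$. $\square$

By Lemmas 1 and 4, the designated rules form a policy $\pi$ with
$$V_c(\pi)\ge V^*_\gamma-\gamma.\tag{7}$$

### 3.4 Completing the Proof of Theorem 1

**Estimates.** Paths can be sampled conditionally on one caller's history in polynomial time, with exponentially small error in total variation. This is forward filtering and backward sampling in a hidden Markov model, followed by forward simulation.

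Each estimate concerns a polynomially bounded function of the path that has already been defined. Draw and store polynomially many fresh random strings. On any history, let the estimate be the average of the function over the paths that the sampler produces from these strings. The estimate is then a deterministic function of the history.

There are only exponentially many histories. By Hoeffding's inequality and a union bound, the estimate is accurate on all of them, except with exponentially small probability. Each table entry is raised at most $8T/(\delta c)$ times, so there are polynomially many estimates and audits. All of them are therefore correct with high probability.

**Running time.** We store a rule by its random strings, the table used to build it, and any fixed history. The estimates at a root form at most $R(J+1)=O((n/\delta)^4\log^4N)$ layers. Evaluating an estimate on one history requires polynomially many evaluations in earlier layers. All numbers have polynomial length. This gives the stated time, both for planning and for each decision.

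**Removing the additive $\gamma$.** Concatenate $M=\lceil2\gamma/\varepsilon\rceil$ copies of the problem. The last transition of each copy leads to the start of the next, where no change of plan is allowed. Since $\gamma\le4nT$, the new problem has polynomial size. Its optimal value at price $\gamma$ is at least $MV^*_\gamma$. By (7), the algorithm finds a policy for it with value at least $MV^*_\gamma-\gamma$.

Choose a copy uniformly and simulate this policy up to the start of that copy. Fixing the simulated history yields a deterministic policy for the original problem. The mean value of this policy is at least $V^*_\gamma-\varepsilon/2$. Values lie in $[-T^2,T]$, so with high probability polynomially many draws include one of value at least $V^*_\gamma-3\varepsilon/4$. Evaluate every draw to accuracy $\varepsilon/8$ by simulation, and output the best. $\square$

## 4. Complexity of Smaller Factors

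**Theorem 2** *For fixed $n\ge3$ and $1\le\alpha<n-1$, the problem $\mathrm{GAP}(\alpha)$ with $n$ callers is NEXP-complete. For $n=2$, the same holds for some $\alpha>1$. In both cases it is also NEXP-hard to approximate the least coordination cost within factor $\alpha$ and a sufficiently small additive constant.*

The reduction encodes an exponentially large covering problem. The obstacle is that the environment has only polynomially many states, so it cannot remember what it has shown the agents.

Call a random tuple of strings with a tag *streamed* if it is produced by an explicit Markov chain of the following kind. The chain runs for a fixed number of steps and emits one symbol of each string per step, and its final state determines the tag. All our chains are constructible in polynomial time. A constant number of independent copies can be streamed by a product chain.

### 4.1 Streamed Games

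A *projection game* is a distribution over triples $(u,v;\varphi)$, where $u$ and $v$ are questions to two provers and $\varphi:\mathcal A\to\mathcal B$ is a partial function. Its value is the maximum of $\Pr[\varphi(a(u))=b(v)]$ over labelings $a$ and $b$. We use four published results.

- **(F1)** Every language in NEXP has a nonadaptive, probabilistic polynomial-time verifier with oracle access to a proof, with completeness 1 and soundness $1/2$ (Babai, Fortnow, & Lund, 1991; Feige & Lovász, 1992).
- **(F2)** There is a polynomial $h$ with the following property. Suppose $\mathbb F$ is a prime field with $|\mathbb F|\ge h(k)$, and $f:\mathbb F^k\to\mathbb F$ differs from every multilinear polynomial on more than $1/10$ of the points. Then $f$ fails to be affine on at least a $1/h(k)$ fraction of the axis-parallel lines (Feige, Goldwasser, Lovász, Safra, & Szegedy, 1996).
- **(F3)** If a projection game has value at most $1-\zeta$, its $k$-fold parallel repetition has value at most $(1-\zeta^2/16)^k$ (Dinur & Steurer, 2014).
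- **(F4)** For each constant $\rho>0$, a Boolean circuit can be converted in polynomial time into a list of constraints, each reading $O(1)$ bits of the circuit's input and of an auxiliary string. For an accepted input, some auxiliary string satisfies every constraint. For an input at relative distance at least $\rho$ from all accepted inputs, every auxiliary string violates a constant fraction (Ben-Sasson, Goldreich, Harsha, Sudan, & Vadhan, 2006; Dinur, 2007).

**Lemma 5** *For every language in NEXP and every $s>0$, there are fixed alphabets $\mathcal A,\mathcal B$ and a polynomial-time reduction to streamed projection games with tag $\varphi$. The game has value 1 on yes-instances and at most $s$ on no-instances.*

**Proof:** We first make the questions streamable, and then the acceptance test.

*Questions.* Take the verifier of (F1), with random string $r$ and queries $q\in\{0,1\}^k$. Fix a prime field $\mathbb F$ of polynomial size at least $\max(h(k),10k)$. The new proof contains a table $f$ on $\mathbb F^k$, intended to be the multilinear extension of the old proof. For each $j\le k$, it also contains a table indexed by $(r,z_1,\dots,z_{j-1})$. An entry of this table lists an affine function $P_j$ for each query $q$ made on $r$. The function is intended to be
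$$f(z_1,\dots,z_{j-1},\,\cdot\,,q_{j+1},\dots,q_k).$$
The new verifier picks $r$ and $z\in\mathbb F^k$ uniformly and checks that:

- $f$ is affine on all axis-parallel lines through $z$;
- for each query $q$, we have $P_j(z_j)=P_{j+1}(q_{j+1})$ for $j<k$, and $P_k(z_k)=f(z)$;
- the values $P_1(q_1)$ are bits that the old verifier accepts.

Completeness is immediate. On a no-instance, either (F2) gives rejection probability at least $1/h(k)$, or $f$ is within $1/10$ of a multilinear $\tilde f$. In the second case, for at least half of the strings $r$, either the third check fails or some $P_1(q_1)$ differs from $\tilde f(q)$. Distinct affine functions agree in at most one point. So, except with probability $k/|\mathbb F|$, such an error either violates the second check or propagates to $P_k(z_k)\ne\tilde f(z)$. The verifier then rejects with total probability at least $\frac12(1-\frac1{10}-\frac1{10})$.

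Form a game by sending $(r,z)$ to one prover, who returns all the entries read. The other prover receives the address of a random one of these entries and returns its content. Accept if the checks pass and the answers agree at every occurrence of that address. On a no-instance, this projection game has value at most $1-1/\mathrm{poly}$.

Each address is a table name followed by $(r,z)$ with some positions blanked or overwritten by constants. The pattern depends only on which read was chosen, so the questions are streamed. By (F3), polynomially many repetitions reduce the value to $1/2$. Emit the repetitions one after another. We obtain streamed questions $(u,v)$, answers $a,b$ of polynomial length, and a polynomial-time acceptance predicate on $(u,v,a,b)$.

*Acceptance test.* Pad $(u,v)$, $a$ and $b$ to a common binary length. Let $\mathrm{Enc}$ be an explicit binary linear code of polynomial length and constant relative distance $6\rho$. Apply (F4) to a circuit that accepts exactly the triples $(\mathrm{Enc}(u,v),\mathrm{Enc}(a),\mathrm{Enc}(b))$ for which the predicate holds.

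The proof now consists of a purported encoded answer for each $u$, one for each $v$, and an auxiliary string for each pair $(u,v)$. The verifier first picks a constraint and then generates $(u,v)$. Any bit of $\mathrm{Enc}(u,v)$ that the constraint reads is a fixed parity of the stream, so it can be computed with one bit of memory. The remaining $O(1)$ bits come from the proof. We add a dummy read if there are none.

On a no-instance, decode every purported answer to a nearest codeword. The predicate then fails with probability at least $1/2$. When it fails, each accepted input differs from the decoded triple in some block. The actual input is at relative distance at least $3\rho$ from it on that block, and hence at least $\rho$ overall. So the verifier rejects with constant probability.

Form a game as before. One prover receives the constraint and $(u,v)$, and returns all the proof bits read. The other receives the address of one of those bits. The alphabets are constant, and the value is $1$ on yes-instances and $1-\Omega(1)$ on no-instances. The questions are streamed. The projection is determined by the constraint, the chosen read, and the parities, all of which fit in the chain's state. A constant number of parallel repetitions, using (F3) and a product chain, completes the proof. $\square$

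### 4.2 Streamed Covering Problems

**Lemma 6** *Let $n\ge3$ and $\alpha<n-1$, or let $n=2$ and let $\alpha>1$ be a suitable constant. Fix an NEXP-complete language. There are constants $\beta>0$ and $\nu_1,\nu_0\in(0,1)$ with $\alpha\nu_1<\nu_0$, and a polynomial-time reduction that produces a streamed distribution $\nu$ on strings, called vertices, and a streamed $n$-tuple of vertices tagged dangerous or harmless, such that:*

- *on yes-instances, some set $C$ with $\nu(C)\le\nu_1$ meets every dangerous tuple;*
- *on no-instances, for every $C$ with $\nu(C)<\nu_0$, the tuple is dangerous and avoids $C$ with probability at least $\beta$.*

**Proof:** For $n\ge3$ we follow Dinur et al. (2005), keeping track of probabilities. Choose $\zeta\in(0,1/2)$ small enough that $\nu_1=1/(n-1)+\zeta$ and $\nu_0=1-2\zeta$ satisfy $\alpha\nu_1<\nu_0$. Put $p=1-\nu_1$. A *$p$-biased* set contains each element independently with probability $p$. Their lemma on intersecting families gives $t=t(n,\zeta)$ such that every family of $p$-biased measure at least $\zeta$ contains $n-1$ sets, not necessarily distinct, with fewer than $t$ common elements.

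Take a game from Lemma 5, with $s$ to be chosen below. Draw $d=\lceil2/\zeta\rceil$ independent triples $(u_k,v_k;\varphi_k)$. For $0\le i\le d$, let
$$w_i=(i;v_1,\dots,v_i,u_{i+1},\dots,u_d),$$
with label set $\mathcal B^i\times\mathcal A^{d-i}$. For $i<j$, let $\varphi_{ij}$ apply $\varphi_{i+1},\dots,\varphi_j$ to the corresponding coordinates and leave the others unchanged.

A vertex is a pair $(w_i,F)$, where $F$ is a set of labels. Under $\nu$, the index $i$ is uniform and $F$ is $p$-biased. The tuple is
$$(w_i,F_1),\dots,(w_i,F_{n-1}),(w_j,G),$$
where the pair $i<j$ and all the sets are uniform. It is dangerous if $\varphi_{ij}$ maps no element of $F_1\cap\dots\cap F_{n-1}$ into $G$. Both distributions are streamed, using a common format for vertices.

On a yes-instance, label each $w_i$ coordinatewise by a perfect labeling. The vertices whose set omits this label have measure $\nu_1$ and meet every dangerous tuple.

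On a no-instance, let $\nu(C)<\nu_0$ and put $I_w=\{F:(w,F)\notin C\}$. Call $w$ *good* if $I_w$ has measure at least $\zeta$. For uniform $i$, the question $w_i$ is good with probability at least $\zeta$. By convexity, some fixed pair $i<j$ has both $w_i$ and $w_j$ good with probability at least $\zeta^2/2$.

For each good $w_i$, fix $n-1$ members of $I_{w_i}$ whose intersection $Q(w_i)$ has size below $t$. Call an outcome $(w_i,w_j,\varphi_{ij})$ *safe* if both questions are good and $\varphi_{ij}(Q(w_i))$ meets every member of $I_{w_j}$.

Fix $w_j$, and consider the sets $\varphi_{ij}(Q(w_i))$ that arise in safe outcomes. They are nonempty. If $m$ of them are pairwise disjoint, then $\zeta\le(1-(1-p)^t)^m$, so $m\le m_0(n,\zeta)$. The union of a maximal disjoint subfamily therefore has at most $m_0t$ labels and meets all of these sets.

Label $w_j$ uniformly from this union, and label $w_i$ uniformly from $Q(w_i)$. Each safe outcome then satisfies $\varphi_{ij}$ with probability at least $1/(m_0t^2)$. On the other hand, conditioning on every triple except the $j$th shows that no labeling satisfies $\varphi_{ij}$ with probability above $s$. Choose $s=\zeta^2/(4m_0t^2)$. Safe outcomes then have probability at most $\zeta^2/4$.

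So with probability at least $\zeta^2/4$, both questions are good and the outcome is not safe. In that case some choice of the sets gives a dangerous tuple that avoids $C$. This choice and the pair $i<j$ are drawn with constant probability, which gives $\beta$.

For $n=2$, take $s=1/2$ and pad both alphabets to a common size $m\ge2$. A vertex is a question to either prover, together with a label. Under $\nu$, the prover and the label are uniform, and the question comes from the game. The tuple is of one of two kinds, with equal probability:

- one question drawn as in $\nu$, with two uniform labels, dangerous if they differ;
- $(u,a),(v,b)$ with uniform labels, dangerous unless $\varphi(a)=b$.

Put $\nu_1=1-1/m$, $\nu_0=1-0.9/m$, and $\beta=1/(40m^3)$. On yes-instances, let $C$ be the complement of a perfect labeling.

Suppose that $C$ violates the conclusion on a no-instance. Questions with two labels outside $C$ then have probability at most $2m^2\beta$. Questions with at least one such label therefore have probability at least $0.9-2m^3\beta=0.85$. Hence both $u$ and $v$ have such a label with probability at least $0.7$. Choosing one label per question violates $\varphi$ on a part of this event with probability at least $0.2$. A dangerous tuple thus avoids $C$ with probability at least $0.1/m^2\ge\beta$, a contradiction. $\square$

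### 4.3 The Reduction

**Proof of Theorem 2:** A policy can be guessed and evaluated in exponential time, so the problem is in NEXP.

For hardness, apply Lemma 6. Choose a rational $\lambda>0$ with $\alpha(\nu_1+\lambda)<(1-\lambda)\nu_0$, and set $c=\lambda\beta$. With probability $1-\lambda$, the environment streams one vertex drawn from $\nu$ to all the callers, and the outcome is harmless. With probability $\lambda$, it streams the tuple, showing the $i$th vertex to caller $i$. The streams end at time $T-1$.

There are two further agents, neither of whom can call. One observes the state and has no actions, which makes the domain collectively observable. The other observes nothing and has two plans, *proceed* and *evade*. It starts with *proceed*. At time $T-1$, the team earns 1 if it evades a dangerous outcome or proceeds in a harmless one. There are no other rewards, so $V_0^*=1$.

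On a yes-instance, let each caller call at time $T-1$ exactly when its vertex lies in $C$. The team always earns 1, and it synchronizes with probability at most $\nu_1+\lambda$. Thus
$$V^*_{\alpha c}\ge1-\alpha c(\nu_1+\lambda),$$
and the least coordination cost is at most $c(\nu_1+\lambda)$.

On a no-instance, fix a deterministic policy. Let $C$ be the set of vertices on which some caller would call at some time, if nobody had called earlier. If $\nu(C)\ge\nu_0$, the team spends at least $c(1-\lambda)\nu_0$ on communication. Otherwise, with probability at least $\lambda\beta=c$, the outcome is dangerous and nobody calls. In both cases,
$$V_c^*\le1-c(1-\lambda)\nu_0.$$
The two bounds differ by a positive constant, which proves both claims. $\square$

The same construction applies to an explicit $n$-uniform hypergraph. Take $\nu$ uniform, let the tuple be a uniform edge that is always dangerous, and let $\beta$ be the reciprocal of the number of edges. For $n\ge2$ and $\alpha<n$, it follows that $\mathrm{GAP}(\alpha)$ is NP-hard under the Unique Games Conjecture (Khot & Regev, 2008). For $n=2$, a recent preprint (OpenAI, 2026) establishes the required hardness of vertex cover unconditionally.

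## 5. Comparison with Existing Strategies

Two small domains show that the usual strategies have no bounded factor. In both, $p$ is small, $c=p/2$, and an uncorrected failure loses a reward of 1.

In the first domain, a single caller learns at time 1 that the goal is achieved. With probability $p$, its teammate fails to notice. The caller sees at time 2 whether this has happened, and a call at either time corrects the failure. Jennings' strategy calls at time 1. So does STEAM, given the true probability and costs. So does the locally optimal rule, which compares calling at once with never calling. All three have coordination cost $c$, while waiting costs $pc$. Pynadath and Tambe observed a small benefit from such waiting in their experiments. Here the ratio is $1/p$.

In the second domain, caller 1 observes a failure that has probability $p$, and caller 2 observes nothing. Suppose caller 2 always calls and caller 1 never does. Neither can improve the team's value alone, yet the coordination cost is again $c$ rather than $pc$. Optimizing one agent at a time therefore gives no bounded factor either.

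Like STEAM, our algorithm compares an expected benefit of calling with an expected charge. It uses the comparison to adjust a weight, and it repeats the comparison against the teammates' updated rules. The resulting beliefs are nested to depth $O((n/\delta)^4\log^4(2nT/\varepsilon))$, whatever the number of states.

## 6. Summary

Table 1 collects the results for explicit, collectively observable problems with resumable finite-state plans and a fixed synchronization price. Its last row follows by simulating the policy of Theorem 1.

| Factor | Complexity of $\mathrm{GAP}(\alpha)$ |
|---|---|
| $\alpha<n-1$ for $n\ge3$, or $\alpha$ near 1 for $n=2$ | NEXP-complete |
| $\alpha<n$ for $n\ge2$ | NP-hard under the Unique Games Conjecture |
| $\alpha>2n-1$ | randomized quasi-polynomial time |

Table 1: The optimality–complexity tradeoff for a fixed number $n$ of callers.

The loss needed to escape NEXP-hardness is thus linear in the number of agents who may initiate communication. With a single caller, Theorem 1 gives a quasi-polynomial approximation scheme.

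## 7. Future Work

Three questions remain. First, the exact threshold between $n-1$ and $2n-1$ is unknown. Second, we do not know whether a factor $O(n)$ can be achieved in polynomial time. Third, our algorithm relies on a table indexed by configurations. Under collective partial observability, a synchronization yields only a shared belief, so extending the guarantee will require a replacement for that table.
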